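# The Cost of Counterexamples in Inferring State-Local Alphabet Abstractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isberner, Howar and Steffen infer the optimal state-local abstraction of a Mealy machine over a black-box alphabet with $O(t(n+am))$ membership queries and $n+t$ equivalence queries. Here $n$ is the number of states, $t$ the number of abstract transitions, $a$ the size of the largest local abstraction, and $m$ the length of the longest counterexample. Let $d=\min(a,n)$ and $p=\min(t,nd)$. We lower these bounds to $O(tn+m\min(pd,n^2))$ and $t$, and we prove that the new coefficient of $m$ is optimal up to a constant factor. The lower bound holds for deterministic learners that ask $O(t)$ equivalence queries and build their hypotheses from $O(t)$ words, provided that $m\ge n$ and that $n$, $a$ and $t/n$ exceed a constant. If every abstract symbol of a hypothesis must also have a concrete representative, as in the original algorithm, the optimal coefficient is $\Theta(pd)$.

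## 1 Introduction

Active automata learning [1] constructs a model of a system from tests and counterexamples. Many systems have too many inputs to enumerate, and nothing is known about which inputs behave alike. Howar, Steffen and Merten [7] proposed to classify such inputs by testing the system itself. Isberner, Howar and Steffen [10] infer one classification for each state. Their Theorem 1 states that $O(t(n+am))$ membership queries and $n+t$ equivalence queries suffice. With $k$ output symbols, the first bound is $O(k^2n^3m)$.

The term $tam$ pays for the analysis of counterexamples. Over a small known alphabet, binary search needs only $O(\log m)$ queries per counterexample [15]. A black-box alphabet makes this harder. Consider a system in which each request must be followed by an acknowledgement of the same kind. Suppose that a counterexample consists of many such pairs, all written with unfamiliar symbols, and that one pair is of a new kind. Every complete pair returns the system to the same state, so cutting the word between pairs reveals nothing.

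In this paper we determine the cost of this analysis. With $d=\min(a,n)$ and $p=\min(t,nd)$, the results are as follows.

| Hypotheses | Equivalence queries | Membership queries | Lower bound on membership queries |
|---|---|---|---|
| with representatives [10] | $n+t$ | $O(tn+tam)$ | |
| with representatives | $t$ | $O(tn+pdm)$ | $\Omega(pdm)$ |
| representatives optional | $t$ | $O(tn+m\min(pd,n^2))$ | $\Omega(m\min(pd,n^2))$ |

Both new upper bounds hold for all parameter values, and both learners return the optimal abstraction with a representative for every class. In terms of $k$, the bounds are $O(kn^3+n^3m)$ and $O(kn^3+n^2m)$.

The lower bounds are the main contribution. They concern deterministic learners that ask $O(t)$ equivalence queries and use $O(t)$ distinct words in their hypotheses, as all three algorithms in the table do. They assume $m\ge n$ and sufficiently large $n$, $a$ and $t/n$. For such learners, no counterpart of binary search exists, and insisting on representatives costs a factor of $\Theta(\max(1,pd/n^2))$ in the coefficient of $m$.

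*Related work.* The closest earlier work is [7,10], whose model we use. Our algorithm takes its discrimination tree from Kearns and Vazirani [12] and its decomposition of counterexamples from Rivest and Schapire [15]. TTT [11] combines the two for finite alphabets; see also $L^\#$ [16]. Lower bounds for finite alphabets are given in [3,13].

Learners for symbolic automata [2,5,6,9,14] express guards in a given algebra, and Huang and Peleska [8] assume known branching conditions. In those settings a hypothesis can be run without queries, so the cost studied here does not arise. MAT\* [2] already classifies a symbol by sifting it, appended to an access word, through a discrimination tree.

Our first adversary follows a familiar idea from lower bounds for equality comparisons: answer "different" until an element has been compared many times (see, e.g., [4]).

*Outline.* Section 2 fixes the model. Section 3 presents the algorithm and its analysis. Section 4 proves the lower bounds, and Section 5 lists what remains open.

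## 2 Modeling Black-Box Systems

### 2.1 Mealy Machines and Their Abstractions

The target is a Mealy machine $M$ with finitely many states, a countable input alphabet $\Sigma$, and $k$ outputs. We call input symbols *letters*. For $w\in\Sigma^+$, let $M(w)$ be the last output produced on $w$. Two machines are equivalent if these functions agree. We write $[b]=\{1,\dots,b\}$.

At a state of the minimal machine for $M$, two letters are equivalent if they give the same output and the same successor. The classes are the *abstract transitions* of that state. The minimal machine with these classes is the *optimal abstraction* of $M$ [10]. It has $n$ states, $t$ abstract transitions in total, and at most $a$ at any one state. Thus $n\le t\le na$ and $a\le kn$. Throughout,
$$d=\min(a,n),\qquad p=\min(t,nd).$$

### 2.2 Hypotheses and Queries

A hypothesis can classify a letter only by running tests on the target.

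**Definition 1.** A *hypothesis* has finitely many states, one of them initial, and a finite decision tree at each state. An inner node $\langle u,z,o\rangle$, with $u,z\in\Sigma^*$, asks whether $M(uxz)=o$ for the current letter $x$. A leaf specifies an output and a successor. The hypothesis is *represented* if each leaf also carries a letter that reaches this leaf.

A *membership query* returns $M(w)$. An *equivalence query* for a hypothesis $H$ either confirms equivalence or returns a word $c$ with $H(c)\ne M(c)$, and nothing else. As in [10], the teacher's work in finding $c$ is not counted, but a learner that runs $H$ must pay for the tests.

By placing many tests in a hypothesis, a learner could try to pass its work to the teacher. We therefore keep track of a third resource.

**Definition 2.** The *vocabulary* of a run is the set of words that occur as a test prefix, a test suffix or a representative in its hypotheses, including the final one. A learner is *$K$-frugal* if, on every target with $t$ abstract transitions, it asks at most $Kt$ equivalence queries and has at most $Kt$ vocabulary words.

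The algorithm of [10] uses represented hypotheses. It is $2$-frugal, since its trees contain $n$ prefixes, at most $t-n$ suffixes and $t$ representatives.

## 3 The Learning Algorithm

The algorithm keeps one data structure and derives two kinds of hypotheses from it.

### 3.1 Discrimination Trees Revisited

We maintain a set $U$ of access words, which label the leaves of a binary tree $T$. An inner node of $T$ carries a suffix $z\in\Sigma^+$ and an output $o$, and routes a word $w$ according to whether $M(wz)=o$. The leaf reached is $\operatorname{sift}(w)$. We maintain $\operatorname{sift}(u)=u$ for all $u\in U$. Hence the access words reach different states, $|U|\le n$, and sifting takes at most $n-1$ queries.

The *signature* of a letter $x$ at $u$ is the pair $(\operatorname{sift}(ux),M(ux))$. For each $u\in U$ we keep a nonempty set $A_u$ of letters with distinct signatures, and call these signatures *registered* at $u$. Let
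$$S_u=\{\operatorname{sift}(ux):x\in A_u\}.$$
Initially $U=\{\varepsilon\}$ and $A_\varepsilon=\{x_0\}$ for an arbitrary letter $x_0$. When a leaf is split, the stored signatures are updated, and distinct signatures stay distinct.

Letters with distinct signatures belong to different abstract transitions. Therefore
$$\sum_u|A_u|\le t,\qquad |S_u|\le d,\qquad \sum_u|S_u|\le p.\tag{1}$$

### 3.2 Pruned and Full Hypotheses

Both hypotheses have state set $U$ and initial state $\varepsilon$. At state $u$, they first compute a successor $\operatorname{next}_u(x)$.

- The *full* hypothesis takes $\operatorname{next}_u(x)=\operatorname{sift}(ux)$. These are the transitions of [12], computed on demand.
- The *pruned* hypothesis routes $ux$ through the tree obtained from $T$ by keeping only the paths to $S_u$ and contracting nodes with one child. This takes at most $d-1$ queries.

In both cases, $\operatorname{next}_u(x)=\operatorname{sift}(ux)$ whenever $\operatorname{sift}(ux)\in S_u$.

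Let $v=\operatorname{next}_u(x)$. If $v\in S_u$, let $(v,o_1),\dots,(v,o_r)$ be the registered signatures with successor $v$. The hypothesis compares $M(ux)$ with $o_1,\dots,o_{r-1}$ and outputs the match, or $o_r$ if there is none.

The case $v\notin S_u$ occurs only in the full hypothesis, and only after two outputs $o\ne o'$ have been seen. Here the hypothesis deliberately errs: it outputs $o'$ if $M(ux)=o$, and $o$ otherwise. Thus both hypotheses have the following property.

> $(*)$ The output at $u$ on $x$ equals $M(ux)$ if and only if $(\operatorname{next}_u(x),M(ux))$ is registered at $u$.

The leaves of the pruned hypothesis at $u$ correspond bijectively to the letters of $A_u$, so this hypothesis is represented.

### 3.3 Handling Counterexamples

Let $c=wx$ be a counterexample to either hypothesis $H$, where $w=w_1\cdots w_\ell$ and $x$ is a letter.

**Step 1.** Compute $u=\operatorname{sift}(w)$. If the signature of $x$ at $u$ is not registered, add $x$ to $A_u$ and stop.

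**Step 2.** Compute the states $u_0=\varepsilon,u_1,\dots,u_\ell$ of $H$ along $w$. Choose a suffix $z$ with $M(wz)\ne M(u_\ell z)$ as follows. If $u_\ell\ne u$, take the suffix at the lowest common ancestor of these two leaves of $T$. If $u_\ell=u$, take $z=x$; this works because $H(c)=M(ux)$ by $(*)$.

Query $M(u_iw_{i+1}\cdots w_\ell z)$ for $0\le i\le\ell$. The first and last values differ. So for some $i$, with $z'=w_{i+1}\cdots w_\ell z$,
$$M(u_{i-1}w_iz')\ne M(u_iz').$$

**Step 3.** If $\operatorname{sift}(u_{i-1}w_i)\ne u_i$, this leaf is not in $S_{u_{i-1}}$, and we add $w_i$ to $A_{u_{i-1}}$. Otherwise we split the leaf $u_i$ with the suffix $z'$, add $u_{i-1}w_i$ to $U$, and give it the letter set $\{x_0\}$.

For each kind of hypothesis, the learner records the number of queries spent so far in Step 2. It always submits the kind with the smaller total. When an equivalence query succeeds, it returns the pruned hypothesis.

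### 3.4 Correctness and Complexity

**Theorem 1.** *The algorithm returns the optimal abstraction of $M$, with a representative for every abstract transition. It asks at most $t$ equivalence queries and at most*
$$4tn+3m\min(pd,n^2)$$
*membership queries. If it submits only pruned hypotheses, the same holds with $4tn+pdm$ membership queries. Both versions are $3$-frugal.*

*Proof.* Every counterexample increases $\sum_u|A_u|$, which starts at $1$. By (1) there are at most $t-1$ counterexamples.

Suppose that $H$ is accepted. Then $|U|=n$, so sifting identifies target states exactly. If $H$ is full, it follows the target's state on every word, and by $(*)$ every signature is registered. If $H$ is pruned, it is an equivalent $n$-state machine with $\sum_u|A_u|$ leaves, so this sum is at least $t$. By (1), every signature is again registered. In either case the pruned hypothesis is the optimal abstraction.

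Steps 1 and 3 take at most $3n$ queries per counterexample. Maintaining the signature of a stored letter takes at most $n$ queries over the whole run. Together these contribute at most $4tn$.

Step 2 takes at most $dm$ queries for a pruned hypothesis, and the following Step 3 increases $\sum_u|S_u|$. This sum never decreases, so these executions cost at most $pdm$ in total. For a full hypothesis, Step 2 takes at most $nm$ queries and Step 3 always adds a state. These executions cost at most $n^2m$ in total.

The selection rule keeps the two totals within $nm$ of each other. Since $n\le p$, their sum is at most $3m\min(pd,n^2)$.

Finally, the vocabulary consists of $n$ access words, at most $n$ suffixes including $\varepsilon$, and at most $t$ letters. $\square$

## 4 Lower Bounds

Write $\mathit{mq}$, $\mathit{eq}$ and $\mathit{voc}$ for the numbers of membership queries, equivalence queries and vocabulary words. In this section $\Sigma$ is infinite, and $n,t,a$ are upper bounds on the parameters of the target.

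We say that an event *can be forced* on a learner if, for some such target with outputs $\{0,1\}$ and some teacher, it occurs before the learner receives any counterexample longer than $m$. The learner may know $n,t,a,m$. It need only return an equivalent hypothesis, and its hypotheses may have any number of states.

In the following two theorems, $c$ and $C$ are suitable positive absolute constants.

**Theorem 2.** *Let $n,a\ge C$, $t\ge Cn$ and $m\ge C\log n$.*

1. *On every deterministic learner one can force $\mathit{voc}\ge cnm$ or $\mathit{mq}\ge cndm$.*
2. *On every deterministic learner with represented hypotheses one can force $\mathit{voc}\ge cpm$ or $\mathit{mq}\ge cpdm$.*

**Theorem 3.** *Let $n,a\ge C$, $t\ge Cn$ and $m\ge n$. On every deterministic learner one can force*
$$\mathit{eq}\ge cnd\qquad\text{or}\qquad \mathit{voc}\ge cnm\qquad\text{or}\qquad \mathit{mq}\ge cm\min(pd,n^2).$$

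**Corollary 1.** *Fix $K\ge3$. Let $n$, $a$ and $t/n$ be sufficiently large in terms of $K$, let $t\le na$, and let $m\ge\max(n,t/n)$. The optimal worst-case number of membership queries of a deterministic $K$-frugal learner is $\Theta(m\min(pd,n^2))$. With represented hypotheses it is $\Theta(pdm)$. The lower bounds need only $m\ge n$.*

*Proof.* Apply Theorem 3 with $t$ replaced by $\min(t,\lfloor cnd/(2K)\rfloor)=\Theta(p)$. Frugality and $d\le m$ exclude the first two alternatives. For represented hypotheses, apply Theorem 2(2) with $t$ replaced by $p$.

For the upper bounds, it suffices by Theorem 1 to check $tn\le m\min(pd,n^2)$. We have $tn\le mn^2$. If $t\le nd$, then $p=t$ and $tn\le mpd$. Otherwise $d=n$ and $pd\ge n^2$. $\square$

### 4.1 The Common Frame

Our targets consist of a sink and $g$ *modules*. The entry states of the modules are the leaves of a binary tree of depth $\lceil\log_2 g\rceil$, whose root is the initial state. Each tree edge has its own letter, which sends all other states to the sink. A letter of a module sends all states outside that module to the sink.

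Each module has an *exit letter*, which always leads to the sink and outputs $1$ in one designated state. All other outputs are $0$. Only the first exit letter of a word can thus output $1$. The bounds therefore also hold when membership queries return entire output sequences.

Counterexamples are built from *fresh* letters, which have not occurred before. The adversary decides their meaning gradually. If the learner uses a letter that has not been introduced, that letter becomes *dead*: it sends every state to the sink. We also reserve one dead letter at the start, and all letters left over at the end are dead.

A *sample* consists of the tree path to a module, a sequence of $\ell$ *blocks*, and the exit letter. Exactly one block is exceptional, and we call it the *needle*. The other blocks are *ordinary*.

The adversary uses the modules one after another. All its answers will be correct for the target that it eventually fixes, so a deterministic learner has the same run on that target. We treat the learner's final output as one more equivalence query. Until the last module is finished, every equivalence query receives a counterexample, so the learner cannot stop earlier.

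### 4.2 Hiding a Transition

*Proof of Theorem 2.* Let $b=\lfloor d/5\rfloor$, $g=\lfloor n/(5b)\rfloor$ and $\ell=\lfloor(m-\lceil\log_2g\rceil-1)/3\rfloor=\Theta(m)$.

A module has an entry state $h$, which is also its designated state, and two layers of states $L_s$ and $R_s$ for $s\in[b]$. Each letter that is not dead labels a single edge and sends all other states to the sink. A word therefore has output $1$ exactly if it spells a walk from the root that ends with an exit letter. We fix one letter for each of the *basic* edges $h\to L_s\to R_s\to h$.

A block consists of three fresh letters. An ordinary block spells $h\to L_s\to R_s\to h$ for some $s$. The needle depends on the part of the theorem.

1. The needle passes through two new states, one in each layer. Each module is used for $r=b$ samples.
2. The needle spells $h\to L_s\to R_{s'}\to h$, where $s\ne s'$ and the middle edge is new. Each module is used for $r=\min(\lfloor b^2/2\rfloor,\lfloor t/(2g)\rfloor)$ samples.

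The target has at most $5gb\le n$ states and at most $2b+2\le a$ abstract transitions per state. The total number of abstract transitions is $O(n)$ in part 1 and at most $O(n)+t/2$ in part 2. Both are at most $t$ for large $C$.

*Answering membership queries.* The blocks of the current sample start out *unsettled*. All letters outside unsettled blocks are *settled* and have a fixed meaning.

The adversary reads a queried word from left to right until two consecutive edges fail to meet. Whether they meet is already determined, except when all of the following hold: the letters are not in the same block, at least one is unsettled, and the two endpoints lie in the same layer of the current module. In that case the adversary declares the endpoints different, charges each unsettled block involved, and stops reading.

Each new vocabulary word is read in the same way. Afterwards the blocks containing its first and last letters are settled. A block is also settled once it has been charged $\lfloor b/4\rfloor$ times.

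Every block except the last one to be settled becomes ordinary. At most $b/4$ values of $s$ conflict with declarations about settled letters, so a suitable value exists. The last block becomes the needle. In part 1 its states are new and cause no conflict. In part 2 at most $b^2/4+b+b^2/2<b^2$ pairs $(s,s')$ are excluded. The adversary then starts the next sample.

*Answering equivalence queries.* Once the vocabulary of $H$ has been processed, we know for each of its words whether it spells a walk and, if so, between which states. The behavior of $H$ on settled letters is thus determined. If $H$ errs on a word of at most $m$ settled letters, the adversary returns such a word. Otherwise it returns the current sample $w$.

In the eventual target $M(w)=1$, and the needle of $w$ is currently unsettled. We show that $H(w)=0$.

In part 1, each letter $x$ of the needle touches a state that no settled letter touches. The first and last letters of vocabulary words are settled, so $M(uxz)=0$ for every test of $H$. Hence $H$ treats $x$ like a dead letter. Replace the three letters of the needle by dead ones.

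In part 2, replace the middle letter of the needle by the representative of the leaf that it reaches in the run of $H$ on $w$. This representative is settled, so it does not label the new edge.

In both parts, replace the remaining block letters by the fixed letters for the same basic edges. The resulting word $w'$ is settled, has the same run in $H$ as $w$, and is not a walk. Thus $H(w)=H(w')=M(w')=0$.

*Counting.* All $gr\ell$ blocks must be settled, and every word charges at most two blocks. Hence
$$gr\ell\le2\,\mathit{voc}+\frac{2(\mathit{mq}+\mathit{voc})}{\lfloor b/4\rfloor}.$$
The theorem follows, because $gr=\Theta(n)$ in part 1 and $gr=\Theta(p)$ in part 2. $\square$

### 4.3 Two Needles That Look Alike

A hypothesis without representatives can follow an edge that the learner has never seen, which defeats the argument for part 2. For Theorem 3 we use two needles that no test of the hypothesis distinguishes, but that give opposite outputs. The hypothesis must err on one of them. The first costs the adversary a transition and the learner about $b\ell$ queries. The second costs the adversary a pair of states and the learner about $N\ell$ queries.

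Let $b$ be sufficiently large, let $1\le\beta\le b$ be an integer, and let $N=\beta b$ and $\ell\ge4N$. A module has the following states:

- $h_0,h_1,h_2,h_3$, where $h_0$ is the entry and $h_1$ is the designated state;
- *sources* $\sigma_j$ for $j\in[\beta^2]$, and $\lceil\beta^2/b\rceil$ selector states;
- *middle states* $r$, $e_{s,1},e_{s,2},e_{s,3}$ for each *key* $s\in[b]$, and $q_v,q'_v$ for each *tag* $v\in[N]$.

Apart from the exit letter, a letter of the module sends a state of the module to $h_0$ unless stated otherwise.

For each $j$ we fix a two-letter word $\mathit{sel}_j$ that leads from $h_0$ through a selector to $\sigma_j$. Both letters fix $h_1$ and $h_2$, and each selector serves at most $b$ sources. We also fix two letters
$$F:\ h_0\mapsto h_1,\ h_3\mapsto h_2,\qquad\qquad G:\ h_0\mapsto h_1,\ h_2\mapsto h_1.$$
Fresh letters have one of the types
$$X(j,s,\tau):\ \sigma_j\mapsto\tau,\quad h_1\mapsto e_{s,1},\quad h_2\mapsto e_{s,2},$$
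$$Y(s,A):\ e_{s,i}\mapsto h_i\ \ (i=1,2,3),\quad q\mapsto h_3\ \ (q\in A).$$

A block with source $j$ has two fresh letters $x,y$ of its own. It is the ten-letter word
$$\mathit{sel}_j\;x\,y\;F\;\mathit{sel}_j\;x\,y\;G.$$
A block with key $s$ takes one of four forms.

| Form | $x$ | $y$ |
|---|---|---|
| ordinary hit | $X(j,s,e_{s,3})$ | $Y(s,\emptyset)$ |
| ordinary miss | $X(j,s,r)$ | $Y(s,\emptyset)$ |
| hit needle with tag $v$ | $X(j,s,q_v)$ | $Y(s,\{q_v,q_v'\})$ |
| miss needle with tag $v$ | $X(j,s,q'_v)$ | $Y(s,\{q_v\})$ |

The word $\mathit{sel}_j\,xy$ fixes $h_1$ and $h_2$. It sends $h_0$ to $h_3$ for a hit and to $h_0$ for a miss. Following the four factors $\mathit{sel}_jxy$, $F$, $\mathit{sel}_jxy$, $G$ gives these sequences of states:

- for a hit, $h_0,h_3,h_2,h_2,h_1$ and $h_1,h_1,h_0,h_3,h_0$;
- for a miss, $h_0,h_0,h_1,h_1,h_0$ and $h_1,h_1,h_0,h_0,h_1$.

So a hit exchanges $h_0$ and $h_1$, and a miss fixes both. The output on a sample is the parity of its number of hits.

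All blocks of a sample use the same source. The sample is then described by its *pattern* $\pi\in\{\text{hit},\text{miss}\}^\ell$, its keys $\mathbf s\in[b]^\ell$, and the position and tag $(J,v)$ of its needle.

### 4.4 The Adversary

We describe the play in one module, in which at most $bN/1600$ samples are issued. When it issues a sample, the adversary fixes:

- its source, its pattern $\pi$, and a *kind* $\theta\in\{\text{hit},\text{miss}\}$;
- a set $Z\subseteq[b]^\ell$ of key vectors with $|Z|\ge b^\ell/20$;
- for each $\mathbf s\in Z$, a set $D(\mathbf s)$ of at least $\ell N/20$ *candidates* $(J,v)$. For each candidate, $\pi_J=\theta$ and the key $s_J$ occurs at most $16\ell/b$ times in $\mathbf s$.

A sample stays *open* until it is *committed*, which fixes its keys and its needle. The adversary keeps a nonempty set $\mathcal Z$ of joint key assignments for all samples. Issuing a sample replaces $\mathcal Z$ by $\mathcal Z\times Z$. The adversary also marks some blocks of open samples as *cleared*, and some pairs of blocks as *linked*.

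A *completion* chooses keys from $\mathcal Z$ and a candidate for each open sample. All needles, including the committed ones, must satisfy three rules.

- **(N1)** No needle is cleared.
- **(N2)** No two needles agree in both key and tag.
- **(N3)** Linked needles have different tags.

Every answer will be correct in every completion.

*Deciding keys.* To *fix* a key, the adversary restricts $\mathcal Z$ to the most frequent value of that key. To *compare* two keys, it first checks whether the answer follows from the equalities and fixed values recorded so far. If it does not, the comparison is *proper*. A proper comparison is answered "equal" if the keys agree in at least a fraction $2/b$ of $\mathcal Z$, and "different" otherwise. The set $\mathcal Z$ is restricted accordingly.

**Lemma 1.** *After $\varphi$ samples and $\nu$ proper answers "different", there have been at most $5\varphi+4\nu/b$ proper answers "equal".*

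*Proof.* The recorded equalities partition the blocks into classes. Let $f$ be the number of classes without a fixed key, and let $\Phi=|\mathcal Z|/b^f$. Then $\Phi\le1$, with equality at the start.

Issuing a sample multiplies $\Phi$ by at least $1/20>2^{-5}$. Fixing a key does not decrease $\Phi$. A proper answer "different" multiplies it by at least $1-2/b\ge2^{-4/b}$. A proper answer "equal" lowers $f$ by one, and so at least doubles $\Phi$. Taking logarithms proves the claim. $\square$

*Processing words.* A *junction* is a factor $xy$ consisting of the $X$-letter of a block $B$ and the $Y$-letter of a different block $B'$, where at least one of the two blocks is in an open sample. Given a membership query or a new vocabulary word, the adversary visits its junctions from right to left and compares the keys of $B$ and $B'$.

- If they are equal, it clears those of $B,B'$ that lie in open samples of kind hit, and continues.
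- If they are different, it links $B$ and $B'$, and stops.

A block of an open sample is also cleared as soon as it has at least $N/100$ links. After processing a vocabulary word, the adversary takes each block of an open sample that owns the first or last letter of the word, fixes its key and clears it.

**Lemma 2.** *The answer to a processed membership query is the same in all completions. If $u,z$ are processed vocabulary words, the same holds for $M(uxz)$, for a letter $x$ of any given type.*

*Proof.* Whether a run is inside the current module does not depend on the completion. Inside the module, middle states are entered only by $X$-letters and are told apart only by $Y$-letters. A $Y$-letter sends all other states of the module to $h_0$. Apart from the ends of a word, it therefore suffices to know the action of its factors of type $XY$. This action is known if the two letters belong to the same block, or if both belong to committed samples.

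Consider a junction with equal keys, where $B$ has source $j$. By (N2), $B$ and $B'$ are not needles with a common tag. So the junction fixes $h_1$ and $h_2$, sends $\sigma_j$ to $h_3$ if $B$ is an ordinary hit, and sends everything else in the module to $h_0$. Whether $B$ is an ordinary hit is known. Indeed, either its sample is committed, or $B$ has been cleared, or its sample has kind miss and all hits in it are ordinary.

At a junction with different keys, (N3) excludes a common tag. The junction then sends the whole module to $h_0$, so the junctions to its left do not matter.

Finally, the first and last letters of a vocabulary word have known types. This determines the state reached by $u$ and the output of $z$ from every state. $\square$

*Issuing samples.* Call a tag *spent* if it belongs to a committed miss needle.

**Lemma 3.** *Suppose that the vocabulary of $H$ has been processed and that at most $N/2$ tags are spent. For any source, one can choose $\pi$, $\theta$, $Z$ and $D$ as required above so that the new sample is a counterexample to $H$ for all $\mathbf s\in Z$ and $(J,v)\in D(\mathbf s)$.*

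*Proof.* By Lemma 2, the output of $H$ on a new sample is determined by $(\pi,\mathbf s,J,v)$.

Let $v$ be unspent. A test $\langle u,z,o\rangle$ can distinguish $X(j,s,q_v)$ from $X(j,s,q'_v)$ only if $z$ begins with the $Y$-letter of a miss needle with tag $v$. It can distinguish $Y(s,\{q_v,q'_v\})$ from $Y(s,\{q_v\})$ only if $u$ ends with the $X$-letter of such a needle. The blocks at the ends of vocabulary words are cleared or committed, so neither case occurs.

Changing $\pi_J$ therefore changes the output of the target but not that of $H$. For fixed $\mathbf s$, $J$ and unspent $v$, the hypothesis errs on at least half of all patterns.

For uniform $\mathbf s$, the key $s_J$ occurs at most $1+\ell/b\le2\ell/b$ times in expectation. By Markov's inequality, it occurs at most $16\ell/b$ times with probability at least $7/8$. Call a tuple $(\pi,\mathbf s,J,v)$ *good* if it meets this condition and $H$ errs on it. Good tuples have density at least $\frac12\cdot\frac12\cdot\frac78>\frac15$.

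For some $\theta$, the good tuples with $\pi_J=\theta$ have density at least $1/10$. By averaging, this remains true for some fixed $\pi$. Let $D(\mathbf s)$ be the set of corresponding pairs $(J,v)$. Then $|D(\mathbf s)|\ge\ell N/20$ for at least a fraction $1/20$ of all $\mathbf s$, and these form $Z$. $\square$

*Committing samples.* A sample is *exhausted* when at least $\ell/100$ of its blocks are cleared. The adversary checks this after each junction and after treating the ends of a vocabulary word, and commits exhausted samples at once. Each such step clears at most two blocks. So an open sample always has at most $\ell/100+2\le\ell/50$ cleared blocks.

Call a candidate *admissible* if it satisfies (N1)–(N3) together with the needles committed so far. Let $R=\lfloor b^2/10^4\rfloor$.

**Lemma 4.**

1. *For each of its possible key vectors, an open sample has at least $\ell N/100$ admissible candidates.*
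2. *Any set of at most $R$ open samples can be committed using at most $b$ distinct tags.*

*Proof.* Rule (N1) excludes at most $\ell N/50$ candidates. Under (N2), each of the at most $bN/1600$ committed needles excludes at most $16\ell/b$ candidates, for a total of at most $\ell N/100$. An uncleared block has fewer than $N/100$ links, so (N3) excludes at most $\ell N/100$ more. Subtracting these from $\ell N/20$ proves part 1. In particular, samples can always be committed one at a time, and completions exist.

For part 2, fix the keys of the given samples and proceed in rounds. Suppose that $\rho$ samples remain. By part 1, each of them has at least $N/200$ tags with at least $\ell/200$ admissible positions. So some tag $v$ has this property for at least $\rho/200$ samples. Commit these samples with tag $v$, one at a time, until $\lfloor b/6400\rfloor$ are committed or no further one can be.

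Suppose that the round stops early, after $i$ commitments. For tag $v$, rule (N2) has removed at most $16\ell i/b\le\ell/400$ positions from each sample during the round. Rule (N3) has removed at most $iN/100\le i\ell/400$ positions from all samples together. Hence at most $i$ of the chosen samples have lost all their positions, and $2i\ge\rho/200$.

Every round thus commits at least $\min(\lfloor b/6400\rfloor,\rho/400)$ samples. The number of rounds is at most
$$\frac{R}{\lfloor b/6400\rfloor}+400\ln R+1,$$
which is at most $b$ for large $b$. $\square$

A *group* consists of the samples with a given source and kind. As soon as $b$ samples of a group have been committed through exhaustion, the adversary *flushes* the group: it commits the remaining samples by Lemma 4(2). A source is *retired* once it has received $R$ samples or one of its two groups has been flushed.

On an equivalence query, the adversary first processes the new vocabulary. It then checks the following conditions.

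- **(E1)** $\lfloor bN/1600\rfloor$ samples have been issued.
- **(E2)** All sources are retired.
- **(E3)** More than $N/2$ tags are spent.

If none holds, it issues a sample for the first unretired source by Lemma 3. Otherwise it flushes all groups, which finishes the module, and answers the query in the next module. In the end, every group uses at most $2b$ tags.

### 4.5 Counting the Queries

*Proof of Theorem 3.* We first count in a single module, up to the moment when one of (E1)–(E3) is found to hold. Let $\varphi$ be the number of samples, $\mu$ the number of membership queries, and $V$ the number of new vocabulary words. Put $W=\mu+V$.

Each processed word causes at most one answer "different" and at most one link. The ends of vocabulary words and the links therefore clear at most $2V+200W/N$ blocks.

Equal keys clear blocks only in samples of kind hit, and they clear a new block only in a proper comparison. To see this, note that a block of such an open sample is already cleared if its key has been fixed or equated with another key. By Lemma 1, equal keys clear at most $10\varphi+8W/b$ blocks.

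We claim that
$$\frac{\varphi}{bN}+\frac{V}{N\ell}+\frac{\mu}{N^2\ell}=\Omega(1).\tag{2}$$

Under (E1), this is immediate.

Under (E2), suppose first that at least half of the sources received $R$ samples. Then $\varphi=\Omega(\beta^2b^2)=\Omega(bN)$. Otherwise at least half of the sources had a group flushed, so at least $\beta^2b/2=\beta N/2$ samples were exhausted. This gives
$$2V+\frac{200W}{N}+10\varphi+\frac{8W}{b}\ \ge\ \frac{\beta N\ell}{200}.$$
Since $b\le N\le\ell$ and $\beta b=N$, this implies (2).

Under (E3), observe that a flush spends at most $b$ tags, and does so only after $b$ samples of its group, of kind miss, were exhausted. So more than $N/4$ samples of kind miss were exhausted. Equal keys clear no blocks in these samples, and therefore
$$2V+\frac{200W}{N}\ \ge\ \frac{N\ell}{400}.$$
This also implies (2).

Every sample answers an equivalence query. Summing (2) over the $g$ modules shows that
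$$\mathit{eq}=\Omega(gNb)\quad\text{or}\quad\mathit{voc}=\Omega(gN\ell)\quad\text{or}\quad\mathit{mq}=\Omega(gN^2\ell).\tag{3}$$

It remains to choose the parameters. Since $\beta^2\le N$, the target has at most $9gN$ states. A source leads to at most $b$ states $e_{s,3}$, at most $4b$ tagged states, and a constant number of others. The states $h_0,h_1,h_2$ and the selectors have at most $b+O(1)$ abstract transitions each, and all remaining states have $O(1)$. There are thus at most $6b$ abstract transitions per state and $O(g\beta N)$ in total. Passing to the minimal machine increases none of these numbers. Set
$$b=\Big\lfloor\frac d{100}\Big\rfloor,\qquad \beta=\min\Big(b,\Big\lfloor\frac n{100b}\Big\rfloor,\Big\lfloor\frac t{Cn}\Big\rfloor\Big),$$
$$g=\Big\lfloor\frac n{9N}\Big\rfloor,\qquad \ell=\Big\lfloor\frac{m-\lceil\log_2g\rceil-1}{10}\Big\rfloor.$$

For large $C$, the target respects the bounds $n$, $t$ and $a$. Samples have length at most $m$, and $\ell\ge m/20\ge4N$. Moreover, $gN=\Theta(n)$ and
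$$nN=\Theta(\min(nd^2,n^2,td))=\Theta(\min(pd,n^2)).$$
Substituting into (3) proves the theorem. $\square$

## 5 Conclusions

The term $tam$ in the bound of Isberner, Howar and Steffen can be replaced by $pdm$ while keeping represented hypotheses, and by $m\min(pd,n^2)$ without this requirement. For deterministic frugal learners, and in the parameter range of Corollary 1, neither bound can be improved by more than a constant factor.

Several questions remain. We have not shown that the additive term $tn$ is necessary for short counterexamples, and our adversaries do not cover randomized learners. For learners with unrepresented hypotheses and $\Omega(nd)$ equivalence queries, only the bound of Theorem 2(1) is available. Finally, a learner with a vocabulary of $\Omega(nm)$ words may be able to make the teacher do much of the counterexample analysis.

## References

1. Angluin, D.: Learning Regular Sets from Queries and Counterexamples. Information and Computation 75(2), 87–106 (1987)
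2. Argyros, G., D'Antoni, L.: The Learnability of Symbolic Automata. In: CAV 2018. Springer (2018)
3. Balcázar, J.L., Díaz, J., Gavaldà, R., Watanabe, O.: The Query Complexity of Learning DFA. New Generation Computing 12 (1994)
4. Devanny, W.E., Goodrich, M.T., Jetviroj, K.: Parallel Equivalence Class Sorting: Algorithms, Lower Bounds, and Distribution-Based Analysis. arXiv:1605.03643 (2016)
5. Drews, S., D'Antoni, L.: Learning Symbolic Automata. In: TACAS 2017. Springer (2017)
6. Fisman, D., Frenkel, H., Zilles, S.: Inferring Symbolic Automata. Logical Methods in Computer Science 19(2), 5:1–5:37 (2023)
7. Howar, F., Steffen, B., Merten, M.: Automata Learning with Automated Alphabet Abstraction Refinement. In: VMCAI 2011. LNCS, vol. 6538, pp. 263–277. Springer (2011)
8. Huang, W., Peleska, J.: Testing and Learning Symbolic Finite State Machines. arXiv:2609.25603 (2026)
9. Irie, K., Waga, M., Suenaga, K.: Active Learning of Symbolic Mealy Automata. In: ICTAC 2025. arXiv:2509.14694 (2025)
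10. Isberner, M., Howar, F., Steffen, B.: Inferring Automata with State-Local Alphabet Abstractions. In: NASA Formal Methods 2013. Springer (2013)
11. Isberner, M., Howar, F., Steffen, B.: The TTT Algorithm: A Redundancy-Free Approach to Active Automata Learning. In: RV 2014. Springer (2014)
12. Kearns, M.J., Vazirani, U.V.: An Introduction to Computational Learning Theory. MIT Press (1994)
13. Kruger, L., Garhewal, B., Vaandrager, F.: Lower Bounds for Active Automata Learning. In: ICGI 2023. PMLR, vol. 217, pp. 157–180 (2023)
14. Mens, I.-E., Maler, O.: Learning Regular Languages over Large Ordered Alphabets. Logical Methods in Computer Science 11(3:13) (2015)
15. Rivest, R.L., Schapire, R.E.: Inference of Finite Automata Using Homing Sequences. Information and Computation 103(2), 299–347 (1993)
16. Vaandrager, F., Garhewal, B., Rot, J., Wißmann, T.: A New Approach for Active Automata Learning Based on Apartness. In: TACAS 2022. Springer (2022)
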